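\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\fa}{\mathsf{a}}\newcommand{\fc}{\mathsf{c}}
\newcommand{\fm}{\mathsf{m}}\newcommand{\fn}{\mathsf{n}}
\newcommand{\gA}{\gamma_{\mathsf{A}}}\newcommand{\gC}{\gamma_{\mathsf{C}}}
\newcommand{\gM}{\gamma_{\mathsf{M}}}\newcommand{\gN}{\gamma_{\mathsf{N}}}
\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bL}{\mathbf{L}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bN}{\mathbf{N}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\br}{\mathbf{r}}
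\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}
\newcommand{\IC}{\mathbb{C}}\newcommand{\ID}{\mathbb{D}}
\newcommand{\mE}{\mathcal{E}}\newcommand{\mP}{\mathcal{P}}\newcommand{\mQ}{\mathcal{Q}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\CA}{\textup{(\!(CA)\!)}}
\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\journal{}
\begin{document}

\begin{frontmatter}
\title{Sharp GMRES Estimates for Coercive Non-Hermitian Operator Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We extend the Chebyshev bound for preconditioned conjugate gradients to GMRES when neither the matrix nor its preconditioner is Hermitian. If $\bA$ and $\bB$ are real with positive definite symmetric parts, then $k$ steps of GMRES for $\bB^{-1}\bA$, weighted by the symmetric part of $\bA$, give a relative residual of at most $2\rho^k$. Here $\rho<1$ is the conformal convergence factor of the set of quotients $\bu^H\bA\bu/\bu^H\bB\bu$, whose convex hull may contain the origin. For bi-parametric operator preconditioning of elliptic forms, with perturbation sizes $\mu,\nu<1$ and condition number bound $K$, this determines the worst-case weighted residual within a factor of two at every step. The worst-case iteration count has exact order $K^{\pi/(2(\pi-\arcsin\mu-\arcsin\nu))}$ as $K\to\infty$. For uniformly stable discretizations in Hilbert spaces, we also characterize $h$-independent convergence of weighted GMRES and prove it for Bubnov-Galerkin methods whose two forms satisfy G\aa rding inequalities. For Hermitian indefinite forms preconditioned by the Riesz map, it is guaranteed exactly when $\mu^2+\nu^2<1$.
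\end{abstract}
\end{frontmatter}

\section{Introduction}\label{sec:intro}
Galerkin discretizations of variational problems produce large systems $\bA\bu=\bb$, usually solved by a Krylov method after multiplication by a preconditioner $\bP=\bB^{-1}$. When $\bA$ and $\bB$ are Hermitian positive definite, one comparison of quadratic forms controls the solver. If the quotients
\begin{equation}\label{eq:quot}
\mQ(\bA,\bB):=\left\{\frac{\bu^H\bA\bu}{\bu^H\bB\bu}\ :\ \bu\in\IC^N\setminus\{\boldsymbol 0\}\right\}
\end{equation}
lie in $[1,K]$, then $k$ conjugate gradient (CG) steps leave a relative energy error of at most $2\rho^k/(1+\rho^{2k})$, with $\rho=(\sqrt K-1)/(\sqrt K+1)$. \emph{Operator preconditioning} (OP) \cite{Hiptmair,MardalWinther} supplies a condition number bound $\K_\star$ that is independent of the mesh size $h$.

In computations, both matrices are perturbed by quadrature and compression, and it pays to assemble the preconditioner crudely \cite{FastCalderon}. Escapil-Inchausp\'e and Jerez-Hanckes \cite{EJ} formalized this as \emph{bi-parametric} OP. They showed that perturbations of relative sizes $\mu<1$ in the preconditioner and $\nu<1$ in the system leave the condition number below
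\begin{equation}\label{eq:Kmn}
\K_{\star,\mu,\nu}:=\K_\star\,\frac{1+\mu}{1-\mu}\,\frac{1+\nu}{1-\nu}.
\end{equation}
Such perturbations need not be Hermitian, and many forms of interest are not Hermitian to begin with. One then uses GMRES \cite{SaadSchultz}, for which a bounded condition number does not guarantee a bounded iteration count. The linear convergence estimate \cite[Theorem 4]{EJ} therefore assumes that the field of values (FoV) of the \emph{preconditioned} matrix stays away from the origin.

This assumption can be verified when the system is coercive and the preconditioner is Hermitian positive definite \cite{Starke,Kirby,Spillane}. In that case, \eqref{eq:quot} is a convex FoV in the $\bB$-inner product, and Beckermann's Faber polynomial bound \cite{Beckermann} gives the optimal rate. Blechta \cite{Blechta} admits compact perturbations of an operator whose FoV avoids the origin. Building on his result, Nguyen, Cools and Le \cite{NCL} recently obtained $h$-independent estimates for weakly T-coercive problems, including Maxwell's equations, with preconditioners that are Hermitian up to a compact term. Pseudospectral and spectral set bounds \cite{TrefethenEmbree,SEM,CrouzeixGreenbaum} are more flexible, but they too take information on the product $\bP\bA$ as input. The set \eqref{eq:quot} requires no such information. It is well known as an eigenvalue enclosure \cite{Williams,Psarrakos,Hochstenbach}, yet we know of no GMRES estimate in terms of it alone when both matrices are non-Hermitian.

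Our main result is such an estimate (\Cref{thm:main}). For real $\bA$ and $\bB$ with positive definite symmetric parts, GMRES weighted by $\bH=(\bA+\bA^T)/2$ satisfies
\[
\|\br_k\|_H\le 2\rho^k\,\|\br_0\|_H ,
\]
where $\rho<1$ is the conformal convergence factor of $\mQ(\bA,\bB)$. Complex matrices and other weights only change the prefactor. The origin may lie in the convex hull of the spectrum of $\bB^{-1}\bA$, in which case the FoV assumption fails in every inner product.

For elliptic forms, this determines the worst case of bi-parametric OP within a factor of two, for all $k$, $\K_\star$, $\mu$ and $\nu$ (\Cref{thm:elliptic}). The perturbations change the condition number \eqref{eq:Kmn} by a constant factor, but they change the \emph{exponent} in the worst-case iteration count. The order $\K_\star^{1/2}$ of CG becomes $\K_\star^{\chi}$, with
\begin{equation}\label{eq:chi}
\chi:=\frac{\pi}{2(\pi-\omega)},\qquad \omega:=\arcsin\mu+\arcsin\nu .
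\end{equation}
For $\nu>0$ and the same weight, the shortest restart length that guarantees convergence also has order $\K_\star^\chi$ (\Cref{thm:restart}).

Beyond ellipticity, we identify what must be added to the hypotheses of OP in Hilbert spaces. Weighted GMRES converges $h$-independently if and only if the inf-sup condition persists along a path of complex shifts from zero to infinity (\Cref{thm:criterion}). For Bubnov-Galerkin methods, G\aa rding inequalities for the two forms suffice (\Cref{thm:garding}). This treats compact and bounded perturbations together, a question raised in \cite[Section 6]{EJ}. For Hermitian indefinite forms preconditioned by the Riesz map, the safe parameters form exactly a quarter disk (\Cref{thm:indefinite}).

\Cref{sec:problem} fixes the setting and collects facts on convergence factors. The main estimate is proved in \Cref{sec:main} and applied to elliptic forms in \Cref{sec:elliptic}. \Cref{sec:general} deals with non-elliptic problems, and \Cref{sec:concl} lists what remains open. \Cref{tab:summary} summarizes the consequences for OP.

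\begin{table}[t]
\renewcommand\arraystretch{1.5}
\centering\footnotesize
\begin{tabular}{|c|c|c|c|}\hline
System form & Preconditioner & $h$-independent convergence & Result\\ \hline\hline
elliptic & elliptic & all $\mu,\nu<1$, order $\K_\star^\chi$ steps & \Cref{thm:elliptic}\\ \hline
inf-sup stable & inf-sup stable & iff inf-sup holds along a path & \Cref{thm:criterion}\\ \hline
elliptic $+$ compact & elliptic $+$ compact & all $\mu,\nu<1$ & \Cref{thm:garding}\\ \hline
Hermitian indefinite & Riesz map & guaranteed iff $\mu^2+\nu^2<1$ & \Cref{thm:indefinite}\\ \hline
\end{tabular}
\caption{Weighted GMRES for bi-parametric OP in Hilbert spaces under \Cref{ass:infsup}. The second row concerns Petrov-Galerkin methods and the others Bubnov-Galerkin methods.}
\label{tab:summary}
\end{table}

\section{Discrete and Matrix Problem Statements}\label{sec:problem}

\subsection{Bi-parametric problems}
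We use the setting of \cite{EJ} with complex Hilbert spaces $X,Y,V,W$. Let $\fa,\fc,\fm,\fn$ be bounded sesqui-linear forms on $X\times Y$, $V\times W$, $X\times W$ and $V\times Y$, respectively. For each $h$, choose subspaces $X_h,Y_h,V_h,W_h$ of a common dimension $N$. Let $\bA,\bC,\bM,\bN$ be the Galerkin matrices in \emph{orthonormal} bases. Then $\|\bu\|_2$ is the $X$-norm of the function with coefficients $\bu$. No generality is lost, since GMRES in the $X$-norm does not depend on the bases.

\begin{assumption}\label{ass:infsup}
The discrete inf-sup conditions hold uniformly: the smallest singular values of $\bA,\bC,\bM,\bN$ are at least $\gA,\gC,\gM,\gN>0$, respectively, for all $h$.
\end{assumption}

\begin{definition}[Perturbations {\cite[Definition 1]{EJ}}]\label{def:pert}
For $\mu,\nu\in[0,1)$, we denote by $\bA_\nu$ and $\bC_\mu$ any matrices with $\|\bA_\nu-\bA\|_2\le\nu\gA$ and $\|\bC_\mu-\bC\|_2\le\mu\gC$.
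\end{definition}

The perturbations may vary arbitrarily with $h$, while the bounds $\mu,\nu$ are fixed. The preconditioned problem is
\[
\CA_{\mu,\nu}:\qquad \bT\bu=\bP_\mu\bb_\nu,\qquad \bT:=\bP_\mu\bA_\nu,\qquad \bP_\mu:=\bM^{-1}\bC_\mu\bN^{-1},
\]
and we write $\bP:=\bM^{-1}\bC\bN^{-1}$. Multiplying norms gives
\begin{equation}\label{eq:norms}
\|\bT\|_2\le\frac{\|\fa\|\|\fc\|(1+\mu)(1+\nu)}{\gM\gN},\qquad
\|\bT^{-1}\|_2\le\frac{\|\fm\|\|\fn\|}{\gA\gC(1-\mu)(1-\nu)}.
\end{equation}
The product of these bounds is \eqref{eq:Kmn}, with $\K_\star:=\|\fa\|\|\fc\|\|\fm\|\|\fn\|/(\gA\gC\gM\gN)$. The Bubnov-Galerkin case (OP-BG) is $Y=X$, $W=V$, $Y_h=X_h$, $W_h=V_h$ and $\fn(v,u)=\overline{\fm(u,v)}$, so that $\bN=\bM^H$. There, we call $\fa$ or $\fc$ \emph{elliptic} if its Galerkin matrices are Hermitian positive definite.

We write $\re\bQ:=(\bQ+\bQ^H)/2$, and $\bH>0$ means that $\bH$ is Hermitian positive definite. Such a weight defines $(\bu,\bv)_H:=\bv^H\bH\bu$ and the associated vector and matrix norms. Let $\mP_k$ be the set of polynomials $p$ of degree at most $k$ with $p(0)=1$. From an initial preconditioned residual $\br_0$, GMRES weighted by $\bH$ produces the vector $\br_k=p(\bT)\br_0$, $p\in\mP_k$, of least $H$-norm. Its worst case is
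\[
R_k(\bT,\bH):=\sup_{\br_0\ne\boldsymbol 0}\frac{\|\br_k\|_H}{\|\br_0\|_H}\le\min_{p\in\mP_k}\|p(\bT)\|_H,\qquad k\geq 1 .
\]
Each cycle of the restarted method GMRES$(m)$ multiplies the residual norm by at most $R_m(\bT,\bH)$. We say that convergence is \emph{$h$-independent} if $R_k(\bT,\bI)\le C\rho^k$ for all $k$ and $h$, with fixed $C$ and $\rho<1$.

\begin{remark}\label{rmk:euclid}
For Euclidean GMRES in a non-orthonormal basis, bounds on $R_k(\bT,\bI)$ are multiplied by the condition number $\K_{\Lambda_h}$ of the synthesis operator \cite[proof of Theorem 3]{EJ}. This adds $\mathcal O(\log\K_{\Lambda_h})$ iterations.
\end{remark}

\subsection{Convergence factors}
Call $\Omega\subset\IC$ \emph{admissible} if it is nonempty, compact and connected, and if $0$ lies in the unbounded component of $\IC\setminus\Omega$. This component together with $\infty$ is a simply connected domain $U(\Omega)$. Unless $\Omega$ is a point, there is a unique conformal map $\psi$ from the unit disk $\ID$ onto $U(\Omega)$ with
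\[
\psi(0)=0\quad\text{and}\quad\psi(\rho)=\infty\quad\text{for some }\rho\in(0,1).
\]
The number $\rho(\Omega):=\rho$ is the \emph{convergence factor} of $\Omega$. For a point we set $\rho(\Omega):=0$. Thus $\log(1/\rho)$ is the value at $0$ of the Green function of $U(\Omega)$ with pole at $\infty$. The next facts are classical \cite{DTT}.

\begin{lemma}[Properties of $\rho(\Omega)$]\label{lem:rho}
Let $\Omega$ be admissible.
\begin{enumerate}
\item[(i)] $\rho(t\Omega)=\rho(\Omega)$ for $t\ne0$, and $\rho(\Omega)\le\rho(\Omega')$ for admissible $\Omega'\supset\Omega$.
\item[(ii)] For $s\in(\rho(\Omega),1)$, some admissible $\Omega'$ with $\rho(\Omega')=s$ contains $\Omega$ in its interior.
\item[(iii)] For each $k\geq1$, there are finitely many $\lambda_i\in\Omega$ and $t_i>0$ with $\sum_it_i=1$ such that $\sum_it_i|p(\lambda_i)|^2\ge\rho(\Omega)^{2k}$ for all $p\in\mP_k$.
\end{enumerate}
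\end{lemma}
\begin{proof}
If $\Omega$ is a point, take a disk in (ii); the rest is trivial. Otherwise, (i) follows from Schwarz's lemma, and in (ii) we take the complement of $\psi((\rho/s)\ID)$. For (iii), the function $p(\psi(\xi))\,(\rho-\xi)^k/(1-\rho\xi)^k$ is bounded and holomorphic in $\ID$, with value $\rho^k$ at $0$. Hence $\int|p|^2d\varpi\ge\rho^{2k}$, where $\varpi$ is the distribution of the boundary values of $\psi$, a probability measure on $\Omega$. By Carath\'eodory's theorem, a finitely supported probability measure on $\Omega$ has the same moments $\int z^i\bar z^jd\varpi$ for $0\le i,j\le k$.
\end{proof}

\begin{lemma}[Annular sectors]\label{lem:sector}
For $K\ge1$ and $0\le\omega<\pi$, set $\Sigma(K,\omega):=\{z:1\le|z|\le K,\ |\arg z|\le\omega\}$ and $\chi:=\pi/(2(\pi-\omega))$. Then $\rho:=\rho(\Sigma(K,\omega))$ satisfies
\[
e^{-\pi}K^{\chi}\le\frac{1+\rho}{1-\rho}\le9\,(4K)^{\chi}.
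\]
\end{lemma}
\begin{proof}
The case of a point is clear. Otherwise, $d:=\log\frac{1+\rho}{1-\rho}$ is the hyperbolic distance from $0$ to $\infty$ in $U:=U(\Sigma(K,\omega))$. This domain contains $\ID$, the sector $|\arg(-z)|<\pi-\omega$, and $\{|z|>K\}\cup\{\infty\}$. In these three subdomains, the distances from $0$ to $-\frac12$, from $-\frac12$ to $-2K$ and from $-2K$ to $\infty$ equal $\log3$, $\chi\log(4K)$ and $\log3$. Adding them gives the upper bound.

The function $F:=\log\frac{1+\psi^{-1}}{1-\psi^{-1}}$ maps $U$ onto the strip $|\im w|<\pi/2$. By symmetry, it maps the negative real axis onto $(0,d)$. For $1<r<K$, the arc $\Gamma_r:=U\cap\{|z|=r\}$ has length $\pi r/\chi$. Its image meets $(0,d)$ and leaves every compact subset of the strip in both directions. It therefore has length at least $\pi$ inside the rectangle $Q:=\{-\frac\pi2<\re w<d+\frac\pi2,\ |\im w|<\frac\pi2\}$. By the Cauchy-Schwarz inequality,
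\[
\frac{\pi\chi}{r}\le\int_{\Gamma_r\cap F^{-1}(Q)}|F'|^2\,|dz| .
\]
Integration over $r$ bounds $\pi\chi\log K$ by the area $\pi(d+\pi)$ of $Q$, which is the lower bound.
\end{proof}

\section{A Chebyshev-Type Estimate for Coercive Pairs}\label{sec:main}
We call a matrix $\bQ$ \emph{coercive} if $\bu^H\bQ\bu\ne0$ for all complex $\bu\ne\boldsymbol 0$. By convexity of the FoV, this means that $\re(\bar w\bQ)>0$ for some $w\in\IC$. If $\bA$ and $\bB$ are coercive, the numerators and denominators in \eqref{eq:quot} lie in two open half-planes bounded by lines through $0$. The quotients then miss a closed ray from $0$ to $\infty$. Being also a continuous image of the unit sphere, $\mQ(\bA,\bB)$ is admissible.

The matrix $\bA-z\bB$ is coercive for each $z\notin\mQ(\bA,\bB)$, with a rotation $\bar w$ that depends on $z$. The key point is that this rotation can be chosen holomorphically. Scalar multipliers of this kind are familiar from the factorization of operator pencils \cite{Markus}.

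\begin{lemma}[Holomorphic rotation]\label{lem:phase}
Let $\bL$ be a matrix function, holomorphic near $\overline\ID$ and coercive at each point of $\overline\ID$. Then there is an entire scalar function $g$ with $\re(g\bL)>0$ on $\overline\ID$. If $\bL(\bar\xi)=\overline{\bL(\xi)}$, then $g(0)$ can be taken real.
\end{lemma}
\begin{proof}
The condition $\re(\bar w\bL(\xi))>0$ is open in $\xi$ and convex in $w$. A partition of unity gives a continuous $w(\xi)$ satisfying it on $\overline\ID$. As $w$ has no zeros there, $w=|w|e^{i\phi}$ with $\phi$ real and continuous. Choose a polynomial $f$ whose imaginary part is uniformly close to $\phi$ on $\partial\ID$, and set $g:=e^{-f}$. Then $\re(g\bL)>0$ on $\partial\ID$. The minimum principle for the harmonic functions $\bu^H\re(g\bL)\bu$ extends this to $\overline\ID$. In the symmetric case, $\overline{g(\bar\xi)}$ has the same property, and we take $g(\xi)+\overline{g(\bar\xi)}$.
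\end{proof}

\begin{theorem}[GMRES: Estimates for coercive pairs]\label{thm:main}
Let $\bA,\bB\in\IC^{N\times N}$ be coercive, and set $\bT:=\bB^{-1}\bA$ and $\rho:=\rho(\mQ(\bA,\bB))<1$. For $\bH>0$ and $k\ge1$, let $E_k:=\min_{p\in\mP_k}\|p(\bT)\|_H$, so that $R_k(\bT,\bH)\le E_k$.
\begin{enumerate}
\item[(i)] If $\bA$ and $\bB$ are real and $\bH=\re\bA$, then $E_k\le2\rho^k$.
\item[(ii)] If $\bH=\bA$, then $E_k\le2\rho^k/(1+\rho^{2k})$.
\item[(iii)] In all cases, $E_k\le(1+2\sqrt\kappa)\,\rho^k$, where $\kappa$ is the Euclidean condition number of $\bH^{-1/2}\bA\bH^{-1/2}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Multiplying $\bA$ and $\bB$ on both sides by $\bH^{-1/2}$ preserves $\mQ:=\mQ(\bA,\bB)$ and turns $\bT$ into $\bH^{1/2}\bT\bH^{-1/2}$. We may thus assume $\bH=\bI$. If $\mQ$ is a point, then $\bT$ is a nonzero multiple of $\bI$ and $E_k=0$. Otherwise, it suffices to prove the bounds with $\rho$ replaced by an arbitrary $s\in(\rho,1)$.

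\emph{Step 1: a function with positive real part.} With $\psi$ the conformal map onto $U(\mQ)$, set
\[
z(\xi):=\psi(\rho\xi/s),\qquad\beta(\xi):=\frac{s-\xi}{1-s\xi},\qquad\bL:=\beta\,(\bA-z\bB).
\]
Near $\overline\ID$, the function $z$ avoids $\mQ$ and has a single simple pole, at $s$. Hence $\bL$ is holomorphic and coercive there; at $\xi=s$ it is a nonzero multiple of $\bB$. Take $g$ from \Cref{lem:phase}, which has no zeros on $\overline\ID$, and put $\bZ:=(g\bL)^{-1}$. Then $\bZ$ is holomorphic near $\overline\ID$ and $\bW:=\re\bZ>0$ on $\overline\ID$. Since $\bL(0)=s\bA$, a positive rescaling of $g$ gives $\bZ(0)=\eta\bA^{-1}$ with $|\eta|=1$.

\emph{Step 2: the polynomial.} Let $\ell$ be normalized arc length on $\partial\ID$, where $\bar\beta=1/\beta$. We claim that
\begin{equation}\label{eq:poly}
\int\bar\beta^k\,\bZ\bA\,d\ell=\frac1{2\pi i}\oint\frac{\bZ\bA}{\beta^k}\,\frac{d\xi}\xi=\eta s^{-k}p(\bT)\quad\text{for some }p\in\mP_k .
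\end{equation}
Indeed, the residue at $0$ is $\eta s^{-k}\bI$. Near the only other possible pole, $\xi=s$, we have
\[
\frac{\bZ\bA}{\beta^k}=\frac{(\bT-z\bI)^{-1}\bT}{g\beta^{k+1}}=-\sum_{j\ge1}\frac{\bT^j}{g\,\beta^{k+1}z^j}.
\]
Both $\beta$ and $1/z$ have simple zeros at $s$, so the terms with $j>k$ are holomorphic there. The residue at $s$ is thus a linear combination of $\bT,\dots,\bT^k$, which proves \eqref{eq:poly}.

\emph{Step 3: positivity.} The mean value property gives
\[
\int\bar\beta^k\bZ^H d\ell=s^k\bar\eta\bA^{-H}\quad\text{and}\quad\bW_0:=\int\bW d\ell=\re(\eta\bA^{-1}).
\]
Since $\bW>0$ and $|\beta|=1$ on $\partial\ID$, the Cauchy-Schwarz inequality shows that $\int\bar\beta^k\bW d\ell=\bW_0^{1/2}\bY\bW_0^{1/2}$ with $\|\bY\|_2\le1$. Combining this with $\bZ+\bZ^H=2\bW$ and \eqref{eq:poly}, we obtain
\begin{equation}\label{eq:key}
\eta\,p(\bT)+\bar\eta s^{2k}\bA^{-H}\bA=2s^k\,\bW_0^{1/2}\bY\bW_0^{1/2}\bA .
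\end{equation}

\emph{Step 4: proof of (i).} Here $\bA=\bI+\bS$ with $\bS^H=-\bS$. The set $\mQ$ is symmetric about the real axis, so $\bL(\bar\xi)=\overline{\bL(\xi)}$ and we may take $\eta$ real. Then $\bW_0>0$ forces $\eta=1$. Consequently, $\bW_0=\bA^{-H}\bA^{-1}$ and $\bW_0^{1/2}\bA$ is unitary. The right-hand side of \eqref{eq:key} therefore equals $2s^k\bA^{-H}\bY'$ with $\|\bY'\|_2\le1$. Using $\bA=\bA^H+2\bS$, we find
\[
p(\bT)+s^{2k}\bI=2s^k\begin{pmatrix}\bA^{-H}&\bA^{-H}\bS\end{pmatrix}\begin{pmatrix}\bY'\\-s^k\bI\end{pmatrix}.
\]
The block row has norm one because $\bI+\bS\bS^H=\bA^H\bA$. The block column has norm at most $(1+s^{2k})^{1/2}$. As $(p+s^{2k})/(1+s^{2k})\in\mP_k$, it follows that $E_k\le2s^k$.

\emph{Step 5: proof of (ii).} Now $\bA=\bI$ and $\bW_0=(\re\eta)\bI$ with $\re\eta>0$. By \eqref{eq:key}, the polynomial $q:=\eta p+\bar\eta s^{2k}$ satisfies $\|q(\bT)\|_2\le2s^k\re\eta$. Moreover, $|q(0)|\ge\re q(0)=(1+s^{2k})\re\eta$. We conclude with $q/q(0)\in\mP_k$.

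\emph{Step 6: proof of (iii).} Inserting $\bar\eta\bA^{-H}\bA=2\bW_0\bA-\eta\bI$ into \eqref{eq:key} gives
\[
\eta\,\bigl(p(\bT)-s^{2k}\bI\bigr)=2s^k\,\bW_0^{1/2}(\bY-s^k\bI)\bW_0^{1/2}\bA .
\]
We have $\|\bW_0\|_2\le\|\bA^{-1}\|_2$ and $\|\bW_0^{1/2}\bA\|_2^2=\|\re(\bar\eta\bA)\|_2\le\|\bA\|_2$. Dividing by $1-s^{2k}$, we get $(1-s^k)E_k\le2\sqrt\kappa\,s^k$. The claim follows since $E_k\le1$.
\end{proof}

\begin{remark}
For $\bB>0$, item (ii) is the Chebyshev bound for CG, which is attained by real diagonal matrices. Thus the constant $2$ in (i) cannot be lowered. Adding an adjoint to a Cauchy integral to obtain a positive kernel is the device behind \cite{Delyon,Beckermann,CrouzeixPalencia}, and (ii) is close to the rational Faber estimates of \cite{BeckermannReichel}. In those works, positivity comes from the normals of a convex set. Here neither $\mQ$ nor its reciprocal need be convex, and \Cref{lem:phase} supplies the positivity instead.
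\end{remark}

\section{Bi-Parametric Operator Preconditioning: Elliptic Case}\label{sec:elliptic}

\subsection{Worst-case convergence of GMRES}
Consider OP-BG with $\fa$ and $\fc$ elliptic. \Cref{def:pert} implies $|\bv^H(\bA_\nu-\bA)\bu|\le\nu\|\bu\|_A\|\bv\|_A$. The analogous bound for $\bC_\mu$ passes to $\bP_\mu=\bM^{-1}\bC_\mu\bM^{-H}$ by congruence. Hence
\begin{equation}\label{eq:class}
\bA_\nu=\bA^{1/2}(\bI+\bF)\bA^{1/2},\quad\bP_\mu=\bP^{1/2}(\bI+\bE)\bP^{1/2},\quad\|\bF\|_2\le\nu,\quad\|\bE\|_2\le\mu .
\end{equation}
By \eqref{eq:norms}, the spectrum of $\bP\bA$ lies in $\lambda_\star[1,\K_\star]$, where $\lambda_\star:=\gA\gC/\|\fm\|^2$. The scalar $\lambda_\star$ has no effect on GMRES.

\begin{definition}[Elliptic class]
$\mE(K,\mu,\nu)$ is the set of pairs $(\bA_\nu,\bP_\mu)$, of any dimension, of the form \eqref{eq:class} with $\bA>0$, $\bP>0$ and the spectrum of $\bP\bA$ in $[1,K]$.
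\end{definition}

Conversely, every such pair comes from an elliptic OP-BG problem with $\K_\star\le K$. Indeed, take $X=V=\IC^N$, normed by $\bA$ and $\bP$ respectively, with $\fa$ and $\fc$ the two inner products and $\fm$ the Euclidean pairing. Thus $\mE(K,\mu,\nu)$ describes exactly the information carried by the three parameters. Set
\[
D_\mu:=\{z:|z-1|\le\mu\},\qquad\Omega(K,\mu,\nu):=\{t\,d\,e:\ t\in[1,K],\ d\in D_\mu,\ e\in D_\nu\}.
\]

\begin{theorem}[GMRES: Sharp estimates for elliptic $\CA_{\mu,\nu}$]\label{thm:elliptic}
Let $K\ge1$ and $\mu,\nu\in[0,1)$. Then $\Omega(K,\mu,\nu)$ is admissible, and its convergence factor $\rho_\star=\rho_\star(K,\mu,\nu)$ satisfies
\begin{equation}\label{eq:twosided}
\rho_\star^k\le\sup_{\mE(K,\mu,\nu)}R_k(\bP_\mu\bA_\nu,\re\bA_\nu)\le2\rho_\star^k\qquad\text{for all }k\ge1 .
\end{equation}
Furthermore, with $\chi$ as in \eqref{eq:chi},
\begin{equation}\label{eq:exponent}
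e^{-\pi}K^\chi\le\frac{1+\rho_\star}{1-\rho_\star}\le9\left(4K\,\frac{1+\mu}{1-\mu}\,\frac{1+\nu}{1-\nu}\right)^{\chi}.
\end{equation}
\end{theorem}
\begin{proof}
The disk $D_\mu$ lies in the sector $|\arg z|\le\arcsin\mu$ and contains the arc of radius $\sqrt{1-\mu^2}$ that spans this sector. With $\tau:=\sqrt{(1-\mu^2)(1-\nu^2)}$, it follows that
\begin{equation}\label{eq:sandwich}
\tau\,\Sigma(K,\omega)\subset\Omega(K,\mu,\nu)\subset(1-\mu)(1-\nu)\,\Sigma\Bigl(K\tfrac{1+\mu}{1-\mu}\tfrac{1+\nu}{1-\nu},\omega\Bigr).
\end{equation}
Since $\omega<\pi$, the set is admissible, and \Cref{lem:rho,lem:sector} give \eqref{eq:exponent}.

For $\|\bE\|_2\le\mu$ and any $\bv$, one has
\[
\|(\bE+\mu^2\bI)\bv\|_2^2-\mu^2\|(\bI+\bE)\bv\|_2^2=(1-\mu^2)\bigl(\|\bE\bv\|_2^2-\mu^2\|\bv\|_2^2\bigr)\le0 .
\]
With $\bE':=-(\bE+\mu^2\bI)(\bI+\bE)^{-1}$, we therefore have
\begin{equation}\label{eq:inverse}
(1-\mu^2)(\bI+\bE)^{-1}=\bI+\bE',\qquad\|\bE'\|_2\le\mu .
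\end{equation}
Thus $\bu^H\bP_\mu^{-1}\bu/\bu^H\bP^{-1}\bu$ lies in $(1-\mu^2)^{-1}D_\mu$, which is the image of $D_\mu$ under $z\mapsto1/z$. Also, $\bu^H\bA_\nu\bu/\bu^H\bA\bu\in D_\nu$ and $\bu^H\bA\bu/\bu^H\bP^{-1}\bu\in[1,K]$. Hence both $\bA_\nu$ and $\bP_\mu^{-1}$ have positive definite Hermitian parts, and
\begin{equation}\label{eq:inclusion}
\mQ(\bA_\nu,\bP_\mu^{-1})\subset\Omega(K,\mu,\nu).
\end{equation}
For real pairs, the upper bound in \eqref{eq:twosided} now follows from \Cref{thm:main}(i). For complex pairs, replace each matrix $\bQ$ by $\bQ\oplus\overline\bQ$. This preserves the class and cannot decrease $R_k$. A change of basis by the unitary matrix $2^{-1/2}\left(\begin{smallmatrix}\bI&i\bI\\\bI&-i\bI\end{smallmatrix}\right)$ then makes all matrices real.

For the lower bound, take $\lambda_i$ and $t_i$ from \Cref{lem:rho}(iii). Write $\lambda_i=\kappa_id_ie_i$ with $\kappa_i\in[1,K]$, $d_i\in D_\mu$ and $e_i\in D_\nu$. Choose $\bA=\bI$, $\bP=\diag(\kappa_i)$, $\bA_\nu=\diag(e_i)$ and $\bP_\mu=\diag(\kappa_id_i)$. If $\br_0$ has entries $(t_i/\re e_i)^{1/2}$ and $\bH=\re\bA_\nu$, then $\|\br_0\|_H=1$ and $\|p(\bT)\br_0\|_H^2=\sum_it_i|p(\lambda_i)|^2\ge\rho_\star^{2k}$ for all $p\in\mP_k$.
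\end{proof}

\begin{remark}\label{rmk:count}
Put $\Lambda:=(1+\rho_\star)/(1-\rho_\star)$. To reach a relative residual $\varepsilon<1$, any $k\geq\frac\Lambda2\log\frac2\varepsilon$ is sufficient, and $k\geq\frac{\Lambda-1}2\log\frac1\varepsilon$ is necessary in the worst case. Thus $\Lambda\asymp K^\chi$ plays the role of $\sqrt K$. For instance, $\mu=\frac12$ and $\nu=0$ give $\chi=\frac35$. The count $\mathcal O(K)$, obtained in \cite[Theorem 4]{EJ} under the FoV assumption, holds over the whole class exactly when $\mu^2+\nu^2\le1$. As $\mu,\nu\to1$, the exponent is unbounded. In the $X$-norm, \Cref{thm:main}(iii) gives the same rate $\rho_\star$, with $\kappa\le\frac{\|\fa\|}{\gA}\frac{1+\nu}{1-\nu}$.
\end{remark}

\subsection{Restart length for GMRES$(m)$}
Let $m_\star(K)$ be the least $m$ for which GMRES$(m)$, weighted by $\re\bA_\nu$, converges for every pair in $\mE(K,\mu,\nu)$ and every initial residual.

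\begin{theorem}[GMRES$(m)$: Sharp restart length]\label{thm:restart}
Fix $\mu,\nu\in[0,1)$. If $\nu=0$, then $m_\star(K)=1$. If $\nu>0$, there are $c,C>0$, depending only on $\mu$ and $\nu$, such that
\[
cK^\chi\le m_\star(K)\le CK^\chi\qquad\text{for all }K\ge1 .
\]
\end{theorem}
\begin{proof}
If $\nu=0$, then $\re(\bT\bu,\bu)_A=(\bA\bu)^H(\re\bP_\mu)\bA\bu>0$ for $\bu\ne\boldsymbol 0$, so $R_1(\bT,\bA)<1$. The upper bound follows from \Cref{thm:elliptic}, since $2\rho_\star^m\le2/e$ for $m\ge\Lambda/2$. Let $\nu>0$, so that $\omega>0$, and suppose that the lower bound fails. Then there are $K_n\to\infty$ with $m_n:=m_\star(K_n)=o(K_n^\chi)$.

\emph{Step 1: separation.} Consider the vectors $((\bT^j\bu,\bu)_H)_{j=1}^{m_n}$, where the pair ranges over $\mE(K_n,\mu,\nu)$, $\bH=\re\bA_\nu$ and $\|\bu\|_H=1$. They form a convex set, because the class is closed under direct sums. This set does not contain zero, as GMRES$(m_n)$ would otherwise stagnate from $\br_0=\bu$. Hence there is a polynomial $q_n\ne0$ of degree at most $m_n$ with $q_n(0)=0$ and
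\begin{equation}\label{eq:sep}
\re(q_n(\bT)\bu,\bu)_H\ge0\quad\text{for all pairs in }\mE(K_n,\mu,\nu)\text{ and all }\bu .
\end{equation}
By the scalar case and \eqref{eq:sandwich}, $q_n$ maps the interior $G_n$ of $\tau\Sigma(K_n,\omega)$ into the open right half-plane.

\emph{Step 2: growth on a shifted sector.} Put $x_0:=2/\sin\omega$ and $S_n:=x_0+\{z:|\arg z|\le\omega,\ |z|\le\tau K_n/4\}$. For large $n$, each $z\in S_n$ has distance at least $2$ from the complement of $\{|\arg z|\le\omega\}$ and satisfies $2\le|z|\le\tau K_n/2$. In particular, $S_n\subset G_n$.

Join $x_0$ to $z\in S_n$ along the real axis up to $|z|$, and then along a circle centered at $0$. The hyperbolic density of $G_n$ is at most $2/\dist(\cdot,\partial G_n)$. This is $\mathcal O(1/t)$ at a point $t$ of the first piece and $\mathcal O(1/(|z|(\omega-|\phi|)))$ at a point $|z|e^{i\phi}$ of the second. Since $|z|(\omega-|\arg z|)\ge2$, the path has hyperbolic length at most $L\log|z|$, with $L$ depending only on $\omega$. Normalize $|q_n(x_0)|=1$. The Schwarz-Pick lemma then gives
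\[
|q_n(z)|\le|z|^L\quad\text{on }S_n .
\]

\emph{Step 3: passage to the limit.} Let $g_n$ be the Green function of the exterior of $S_n$ with pole at $\infty$, extended by zero on $S_n$. Let $\zeta:=x_0+1$, an interior point of $S_n$. Outside $S_n$, the function $\log|q_n|-L\log|z-\zeta|-m_ng_n$ is subharmonic and bounded above. On $\partial S_n$, it is bounded above uniformly in $n$. The maximum principle yields
\[
|q_n(z)|\le C(1+|z|)^Le^{m_ng_n(z)},\qquad z\in\IC .
\]
Fix $r>0$. For large $n$, the set $S_n-x_0$ contains $2r\,\Sigma(\tau K_n/(8r),\omega)$. The Green function of the latter set is positive and harmonic for $|z|<2r$, and it is $\mathcal O(K_n^{-\chi})$ at $0$ by \Cref{lem:sector}. By monotonicity and Harnack's inequality, $m_ng_n\to0$ uniformly on $|z-x_0|\le r$. By the theorems of Montel and Liouville, a subsequence of $(q_n)$ converges locally uniformly to a polynomial $q$. As $q(0)=0$ and $|q(x_0)|=1$, its leading term is $az^j$ with $a\ne0$ and $j\ge1$.

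\emph{Step 4: contradiction.} For $0<\epsilon<1$ and $t\ge1/\epsilon$, take
\[
\bA=\bI,\qquad\bA_\nu=\begin{pmatrix}1&\nu\\-\nu&1\end{pmatrix},\qquad\bP_\mu=\bP=t\diag(1,\epsilon).
\]
Here $\bH=\bI$, and the pair belongs to $\mE(K_n,\mu,\nu)$ for large $n$. Thus \eqref{eq:sep} gives $\re q(\bT)\ge0$. Divide by $t^j$, let $t\to\infty$, and then let $\epsilon\to0$. We obtain $\re(a\boldsymbol\Pi)\ge0$ for $\boldsymbol\Pi:=\left(\begin{smallmatrix}1&\nu\\0&0\end{smallmatrix}\right)=\boldsymbol\Pi^j$. This is impossible, since $\det\re(a\boldsymbol\Pi)=-|a|^2\nu^2/4<0$.
\end{proof}

\begin{remark}
\Cref{thm:restart} depends on the weight: for $\mu=0$, GMRES$(1)$ converges in the $\bP^{-1}$-norm \cite{Starke}. If $\mu^2+\nu^2>1$, however, scalars already give the contradiction, because $\re(az^j)$ changes sign on a sector of opening $2\omega>\pi$. The lower bound then holds for diagonal matrices and any diagonal weight.
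\end{remark}

\section{Iterative Solver Performance beyond Ellipticity}\label{sec:general}
Throughout this section, GMRES uses the $X$-norm, and we write $R_k(\bT):=R_k(\bT,\bI)$.

\subsection{Finite-rank corrections}
If $\rank(\bY-\bI)\le r$, at most $r$ singular values of $\bY$ exceed one and at most $r$ are less than one. With $y:=\max(1,\|\bY\|_2)$, the adjugate and determinant therefore satisfy
\begin{equation}\label{eq:det}
\|\adj\bY\|_2\le y^r,\qquad\min(1,\smin(\bY))^r\le|\det\bY|\le y^r\smin(\bY).
\end{equation}
The next lemma cancels the poles of a resolvent by a determinant, in the manner of Nevanlinna \cite{Nevanlinna93,Nevanlinna96}.

\begin{lemma}[Finite-rank corrections]\label{lem:rank}
Let $\Omega$ be admissible and not a point, and let $\rank(\bT-\widetilde\bT)\le r$. Suppose that $\bT$, $\bT^{-1}$, $\widetilde\bT$ and all $(z\bI-\widetilde\bT)^{-1}$ with $z\in U(\Omega)\cap\IC$ exist and have norm at most $L$. Then $R_k(\bT)\le C\rho(\Omega)^k$, where $C$ depends only on $L$ and $r$.
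\end{lemma}
\begin{proof}
The matrix $\bY(z):=(z\bI-\widetilde\bT)^{-1}(z\bI-\bT)$ satisfies $\rank(\bY-\bI)\le r$ and $\|\bY\|_2\le1+2L^2$ on $U(\Omega)$. By \eqref{eq:det},
\[
f(z):=\br_k^H\,\bT\,\adj\bY(z)\,(z\bI-\widetilde\bT)^{-1}\br_0
\]
is holomorphic there and bounded by $L^2(1+2L^2)^r\|\br_0\|_2\|\br_k\|_2$. Away from the spectrum of $\bT$, we have $f(z)=\det\bY(z)\,\br_k^H\bT(z\bI-\bT)^{-1}\br_0$. The GMRES residual $\br_k$ is orthogonal to $\bT\br_0,\dots,\bT^k\br_0$. Hence $f$ vanishes to order at least $k+1$ at $\infty$, and $\br_k^H\br_0=\|\br_k\|_2^2$. Schwarz's lemma applied to $f\circ\psi$ gives
\[
|\det\bY(0)|\,\|\br_k\|_2^2=|f(0)|\le\rho(\Omega)^{k+1}\sup|f| .
\]
Finally, $\bY(0)^{-1}=\bT^{-1}\widetilde\bT$, so that $|\det\bY(0)|\ge L^{-2r}$ by \eqref{eq:det}.
\end{proof}

\subsection{A criterion for Petrov-Galerkin methods}
By \eqref{eq:norms}, OP provides a uniform lower bound for the inf-sup constant $\smin(z\bI-\bT)$ at $z=0$ and for large $|z|$. What GMRES needs is a connection between the two.

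\begin{theorem}[GMRES: Characterization of $h$-independence]\label{thm:criterion}
Let $(\bT_h)$ be a family of matrices with $\|\bT_h\|_2,\|\bT_h^{-1}\|_2\le L$, such as that of $\CA_{\mu,\nu}$ under \Cref{ass:infsup}. The following are equivalent:
\begin{enumerate}
\item[(i)] there are $C$ and $\rho<1$ with $R_k(\bT_h)\le C\rho^k$ for all $k$ and $h$;
\item[(ii)] $\sup_hR_m(\bT_h)<1$ for some $m$;
\item[(iii)] there is $\delta>0$ such that, for each $h$, one has $\smin(z\bI-\bT_h)\ge\delta$ along some path from $0$ to $\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (i) implies (ii). Assume (iii), and cover $\{|z|\le L+1\}$ by finitely many open disks of radius $\delta/4$. For each $h$, the disks that meet the path, together with $\{|z|>L+1\}\cup\{\infty\}$, form a domain on which $\smin(z\bI-\bT_h)\ge\min(\delta/2,1)$. Only finitely many such domains occur. Each contains a Jordan domain that contains $0$ and $\infty$, and the complement of this Jordan domain is admissible. \Cref{lem:rank} with $r=0$ gives (i). It remains to show that (ii) fails if (iii) does.

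\emph{Step 1: a limit set around the origin.} Choose members $\bT_n$ of the family that have no path for $\delta=1/n$. The functions $s_n(z):=\smin(z\bI-\bT_n)$ are $1$-Lipschitz, so we may assume that they converge locally uniformly to some $s$. The compact set $Z:=\{s=0\}$ lies in $\{1/L\le|z|\le L\}$. Let $U$ be the unbounded component of $\IC\setminus Z$. If $0\in U$, the $s_n$ would eventually be bounded below along one fixed path, a contradiction. As $\partial U\subset Z$, we conclude that $0\notin\overline U$.

Set $\Gamma:=\partial(\IC\setminus\overline U)\subset\partial U$. No point of $\Gamma$ is isolated in $Z$, since it would otherwise have a neighborhood inside $\overline U$. Harmonic measure at $0$ is a probability measure $\varpi$ on $\Gamma$ with $\int p\,d\varpi=p(0)$ for all polynomials $p$. Its support is infinite, for otherwise some $p$ with $p(0)=1$ would vanish on it.

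\emph{Step 2: many small singular values.} We claim that, for $\lambda\in\Gamma$ and $\epsilon>0$, the number of singular values of $\lambda\bI-\bT_n$ below $\epsilon$ tends to infinity. Suppose that it is at most $r$ along a subsequence. Raising these singular values to $\epsilon$ gives $\widetilde\bT_n$ with
\[
\rank(\bT_n-\widetilde\bT_n)\le r,\qquad\|\bT_n-\widetilde\bT_n\|_2\le\epsilon,\qquad\smin(\lambda\bI-\widetilde\bT_n)\ge\epsilon .
\]
On the disk $|z-\lambda|<\epsilon/2$, the matrices $\bY_n(z):=(z\bI-\widetilde\bT_n)^{-1}(z\bI-\bT_n)$ have norm at most $3$, and $\smin(\bY_n)$ is uniformly comparable to $s_n$. By \eqref{eq:det} and Montel's theorem, a subsequence of $\det\bY_n$ converges to a holomorphic function whose zeros are exactly the points of $Z$ in the disk. Since $\lambda$ is not isolated in $Z$, this function vanishes identically. But the disk meets $U$, a contradiction.

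\emph{Step 3: stagnation.} Fix $m$. By Carath\'eodory's theorem, a finitely supported probability measure $\sum_it_i\delta_{\lambda_i}$ on $\Gamma$ has the same moments $\int z^j\bar z^l d\varpi$ as $\varpi$ for $0\le j,l\le m$. By Step 2, we can successively choose orthonormal vectors $\bv_{i,n}$ with $(\lambda_i\bI-\bT_n)\bv_{i,n}\to\boldsymbol 0$. Take $\br_0:=\sum_i\sqrt{t_i}\,\bv_{i,n}$. The Gram matrix of $\br_0,\dots,\bT_n^m\br_0$ converges to the moment matrix of $\varpi$, which is positive definite. Hence
\[
\|\br_m\|_2^2\longrightarrow\min_{p\in\mP_m}\int|p|^2d\varpi=1 .
\]
Since $\|\br_0\|_2=1$ and $m$ was arbitrary, (ii) fails.
\end{proof}

\begin{remark}
Sufficiency of (iii) is a form of the pseudospectral bound \cite{TrefethenEmbree}. For a single operator, the role of the unbounded component of the resolvent set is classical \cite{Nevanlinna93}, and M\"uller \cite{Muller} used the essential spectrum to bound $\|p(\bT)\br_0\|$ from below. The content of \Cref{thm:criterion} is necessity for families of matrices and for true GMRES residuals. It leaves no intermediate behavior: either convergence is uniformly linear, or GMRES comes arbitrarily close to stagnating for any prescribed number of steps.
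\end{remark}

\subsection{Forms with a G\aa rding inequality}
\begin{assumption}\label{ass:garding}
In OP-BG, there are bounded forms $\fa^0,\fc^0$ and constants $\alpha_{\mathsf A},\alpha_{\mathsf C}>0$ such that $\fa-\fa^0$ and $\fc-\fc^0$ are compact and
\[
\re\fa^0(u,u)\ge\alpha_{\mathsf A}\|u\|_X^2,\qquad\re\fc^0(v,v)\ge\alpha_{\mathsf C}\|v\|_V^2\qquad\forall\,u\in X,\ v\in V .
\]
\end{assumption}

\begin{theorem}[GMRES: Linear convergence under G\aa rding inequalities]\label{thm:garding}
Let Assumptions \ref{ass:infsup} and \ref{ass:garding} hold, and let $\mu,\nu\in[0,1)$.
\begin{enumerate}
\item[(i)] If $\nu\gA<\alpha_{\mathsf A}$ and $\mu\gC<\alpha_{\mathsf C}$, in particular if $\mu=\nu=0$, then GMRES for $\CA_{\mu,\nu}$ converges $h$-independently.
\item[(ii)] If $\fa^0$ and $\fc^0$ are Hermitian, no further restriction on $\mu,\nu$ is needed. For every $s\in(\rho_\star(\K_\star,\mu,\nu),1)$, one has $R_k(\bT)\le C_ss^k$, with $C_s$ independent of $k$, $h$ and the perturbations.
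\end{enumerate}
\end{theorem}
\begin{proof}
Let $\delta>0$. By compactness, the Galerkin matrices split as $\bA=\bA^0+\bR+\bE$, with $\|\bE\|_2\le\delta$ and $\rank\bR\le r$, where $r$ does not depend on $h$. The same holds for $\bC$. In each case below we construct $\widetilde\bA$ from $\bA_\nu$, construct $\widetilde\bC$ from $\bC_\mu$ in the same way, and set $\widetilde\bB:=\bM^H\widetilde\bC^{-1}\bM$.

In case (i), take $\widetilde\bA:=\bA_\nu-\bR$, so that $\re\widetilde\bA\ge(\alpha_{\mathsf A}-\nu\gA-\delta)\bI$. For small $\delta$, the matrices $\widetilde\bA$, $\widetilde\bC$ and $\widetilde\bB$ are uniformly bounded and have uniformly positive Hermitian parts. Thus $\mQ(\widetilde\bA,\widetilde\bB)$ lies in a fixed set $\Omega_0=t\,\Sigma(K',\omega')$ with $t>0$ and $\omega'<\pi$. By \Cref{lem:rho}(ii), choose an admissible $\Omega'$ whose interior contains $\Omega_0$.

In case (ii), choose first an admissible $\Omega'$ with $\rho(\Omega')=s$ whose interior contains $\lambda_\star\Omega(\K_\star,\mu,\nu)$. On $\ker\bR$, we have
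\[
(\gA-\delta)\|\bu\|_2\le\|\bA^0\bu\|_2\le(\|\fa\|+\delta)\|\bu\|_2 .
\]
Since $\bA^0>0$, at most $2r$ of its eigenvalues lie outside $[\gA-\delta,\|\fa\|+\delta]$. Let $\widehat\bA$ be obtained from $\bA^0$ by moving each eigenvalue to the nearest point of $[\gA,\|\fa\|]$. Then $\bA^0-\widehat\bA$ is the sum of a matrix $\bR'$ of rank at most $2r$ and a matrix of norm at most $\delta$. Hence $\widetilde\bA:=\bA_\nu-\bR-\bR'$ satisfies $\|\widetilde\bA-\widehat\bA\|_2\le\nu\gA+2\delta$. The matrices $\widehat\bA$ and $\widehat\bC$ are Hermitian positive definite, with the same bounds as $\bA$ and $\bC$. For small $\delta$, \eqref{eq:inclusion} gives
\[
\mQ(\widetilde\bA,\widetilde\bB)\subset\Omega_0:=\lambda_\star\,\Omega(\K_\star,\ \mu+2\delta/\gC,\ \nu+2\delta/\gA),
\]
and $\Omega_0$ lies in the interior of $\Omega'$.

In both cases, $\widetilde\bA$ and $\widetilde\bB$ are uniformly bounded, and $\re\widetilde\bB\ge b\bI$ with a fixed $b>0$. For finite $z\in U(\Omega')$, it follows that
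\[
|\bu^H(z\widetilde\bB-\widetilde\bA)\bu|\ge b\dist(z,\Omega_0)\,\|\bu\|_2^2 .
\]
Therefore $\widetilde\bT:=\widetilde\bB^{-1}\widetilde\bA$ and its resolvent $(z\widetilde\bB-\widetilde\bA)^{-1}\widetilde\bB$ on $U(\Omega')$ are uniformly bounded. Moreover, $\rank(\bT-\widetilde\bT)\le6r$. We conclude by \eqref{eq:norms} and \Cref{lem:rank}.
\end{proof}

\begin{remark}
The single-layer and hypersingular Helmholtz operators on a closed Lipschitz surface are compact perturbations of Hermitian positive definite ones \cite{SauterSchwab}. Item (ii) thus applies to their Calder\'on preconditioning at a fixed wavenumber, whenever \Cref{ass:infsup} holds. By \eqref{eq:twosided}, no bound valid for all elliptic problems can have a rate below $\rho_\star$.
\end{remark}

\subsection{Hermitian indefinite forms}
Saddle point problems are commonly preconditioned by the Riesz map of $X_h$ \cite{MardalWinther}, that is, $\bP=\bI$ in an orthonormal basis. Here the admissible range of parameters is smaller than \eqref{eq:Kmn} suggests.

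\begin{theorem}[GMRES: Sharp threshold for indefinite $\CA_{\mu,\nu}$]\label{thm:indefinite}
Consider OP-BG under \Cref{ass:infsup}, with $\fa$ Hermitian, $\fc$ elliptic, $\bP=\bI$ and $\mu,\nu\in[0,1)$.
\begin{enumerate}
\item[(i)] If $\mu^2+\nu^2<1$, then GMRES for $\CA_{\mu,\nu}$ converges $h$-independently.
\item[(ii)] If $\mu^2+\nu^2\ge1$, then for every $N\geq2$ there is such a problem with $\K_\star=1$ and $R_{N-1}(\bT)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Scale so that $\gA=1$. As in \eqref{eq:class}, $\bP_\mu=\bI+\bE$ with $\|\bE\|_2\le\mu$. For real $t$ and $z=i(1-\mu^2)t$, \eqref{eq:inverse} gives
\[
z\bI-\bT=\bP_\mu\bigl[(it\bI-\bA)+it\bE'-(\bA_\nu-\bA)\bigr].
\]
Since $\bA$ is Hermitian, $\smin(it\bI-\bA)\ge\sqrt{1+t^2}$. The other two terms in brackets have total norm at most $\mu|t|+\nu\le\sqrt{\mu^2+\nu^2}\sqrt{1+t^2}$. Hence $\smin(z\bI-\bT)\ge(1-\mu)(1-\sqrt{\mu^2+\nu^2})$ on the imaginary axis, and \Cref{thm:criterion} applies.

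(ii) Now $\omega\ge\pi/2$. By \eqref{eq:sandwich} with $K=1$, every point of the circle $|z|=\tau$ has the form $\pm de$ with $d\in D_\mu$ and $e\in D_\nu$. Take $X=V=\IC^N$, $\bC=\bM=\bI$ and $\bA=\diag(\pm1)$. For suitable signs and diagonal perturbations, $\bT=\tau\diag(e^{2\pi ij/N})_{j=1}^N$. The vector $\br_0=(1,\dots,1)^T$ is then orthogonal to $\bT\br_0,\dots,\bT^{N-1}\br_0$.
\end{proof}

\section{Conclusion}\label{sec:concl}
For coercive pairs, the quotients of the two quadratic forms control weighted GMRES as they control CG, without any hypothesis on the FoV of the preconditioned matrix. This gives the exact worst-case order of the iteration count for elliptic bi-parametric OP. For non-elliptic problems, $h$-independence is equivalent to a path of inf-sup conditions, and we established it for the two classes in \Cref{thm:garding,thm:indefinite}.

Several questions remain. Our lower bounds range over all perturbations allowed by \Cref{def:pert}, and a particular compression scheme may behave better. The constants in \Cref{thm:garding} depend on the compact terms and are not explicit in the wavenumber. Maxwell problems do not satisfy \Cref{ass:garding}, and we have not determined their exact range of admissible $(\mu,\nu)$. Finally, our estimates pass to Euclidean GMRES only at the logarithmic cost stated in \Cref{rmk:euclid}.

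\end{document}
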